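# Instance-Optimal Query Bounds for Finding Graphs and Coins with Real Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph with $n$ vertices and $m$ real-weighted edges can be found with $O\big(\frac{m\log n}{\log m}\big)$ additive or cross-additive queries, and this is optimal in the worst case. We ask how many queries each particular weighted graph requires. The answer is governed by a counting parameter $\kappa$: the largest ratio between the size of a set of non-isolated vertices and the logarithm of the number of answers that the set can produce.

Every algorithm needs $\Omega(\kappa\log n)-O(m)$ queries, even if it knows the weighted graph up to isomorphism. We give one algorithm, told only $n$ and $m$, that uses $O(m+\kappa\log n)$ queries on every graph, provided that $\log n\le m^{1-\varepsilon}$ or $\kappa\ge m^{\varepsilon}$. The same holds for finding the Fourier coefficients of any 2-bounded pseudo-Boolean function. For coin weighing no proviso is needed, and uniformly random weighings are asymptotically within a factor of two of the best adaptive strategy, up to $O(m)$ weighings. The main ingredient is an inverse theorem that bounds the number of values of a quadratic polynomial from its behavior on random queries.

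**Keywords:** Graph finding, coin weighing, pseudo-Boolean functions, instance optimality, subset sums

## 1. Introduction

**Graph finding.** Consider a hidden graph on $[n]=\{1,\dots,n\}$ with $m$ edges of non-zero real weight. An *additive query* returns the total weight inside a vertex set. A *cross-additive query* returns the total weight between two disjoint vertex sets.

Grebinski and Kucherov (1998, 2000) obtained optimal bounds for several unweighted families. Choi and Kim (2010) proved the bound $O\big(\frac{m\log n}{\log m}\big)$ under a condition on the weights, and Bshouty and Mazzawi (2011) removed the condition. Choi (2013) attained the bound in polynomial time for arbitrary real weights. Later work includes general schemes for integer feedback (Martinsson, 2022) and extensions to hypergraphs (Erginbas et al., 2026).

These bounds concern the worst member of a class. The matching lower bound comes from unit weights, for which a query has only $m+1$ possible answers. Other real weights may reveal far more per query. This suggests a question that, to our knowledge, has not been studied: *which real weights make a graph hard to find?* To measure the difficulty of a single graph, we allow the algorithm to be designed for it.

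**Problem 1 (Finding a given graph)** Input: a weighted graph $G$ on $[n]$ with $m\ge1$ edges, and query access to a copy of $G$ whose vertices have been permuted in an unknown way. Output: the edges of the copy and their weights.

In each problem, $Q$ denotes the least number of queries with which a randomized adaptive algorithm succeeds with probability at least $2/3$ for every permutation. Arithmetic is exact, only queries are counted, and $\log$ is to base 2.

Let $f$ be a non-constant function on the subsets of $[n]$, and let $V$ be the set of elements on which it depends. Define
$$N_f(U)=\max_{T\subseteq[n]\setminus U}\big|\{f(S\cup T):S\subseteq U\}\big|,\qquad \kappa(f)=\max_{\emptyset\ne U\subseteq V}\frac{|U|}{\log N_f(U)}.$$
For additive queries, $f(S)$ is the weight inside $S$. For cross-additive queries, $f(S)$ is the weight between $S$ and its complement. We write $\kappa=\kappa(f)$.

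**Theorem 1** *Fix $0<\varepsilon<1$ and either type of query. For every weighted graph,*
$$Q\ge\Omega(\kappa\log n)-O(m).$$
*One randomized algorithm, given only $n$ and $m$, finds every weighted graph with probability at least $2/3$ using*
$$O_\varepsilon\big(m+(\kappa+m^\varepsilon)\log n\big)$$
*queries. In particular, $Q+m=\Theta_\varepsilon(m+\kappa\log n)$ whenever $\log n\le m^{1-\varepsilon}$ or $\kappa\ge m^\varepsilon$.*

We always have $\kappa=O(m/\log m)$. Thus the upper bound is never worse in order than the worst-case bound, and it can be smaller by a polynomial factor in $m$. The term $m$ cannot be dropped, even when the weights are known. The theorem also separates the two types of query, whose worst-case complexities have the same order. Both examples are in Section 4.4.

**Coin weighing.** Among $n$ coins, $m$ counterfeits have non-zero real weights and the others have weight zero. A spring scale reports the weight $f(S)$ of any set $S$. Here $N_f(U)$ is the number of distinct subset sums of the weights in $U$. For example, if $d$ rationally independent weights each occur $m/d$ times, then $\kappa=\frac{m/d}{\log(m/d+1)}$.

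**Problem 2 (Finding given coins)** Input: the list of counterfeit weights, and a spring scale. Output: the weight of every coin.

**Theorem 2** *For every list of weights, $Q\ge\kappa\log n-m-1$. There is an algorithm that knows neither the weights nor $m$, weighs only independent uniformly random sets, and with probability at least $2/3$ finds all the weights after at most*
$$(2+\varepsilon)\kappa\log n+O_\varepsilon(m+\log n)$$
*weighings, for every $\varepsilon>0$.*

The factor 2 cannot be lowered for non-adaptive weighings, already for equal weights (Djackov, 1975).

**Finding Fourier coefficients of pseudo-Boolean functions.** A function on $\{-1,1\}^n$ is *2-bounded* if it is a multilinear polynomial of degree at most two. We identify a point with the set of its negative coordinates.

**Problem 3 (Finding a given function)** Input: a non-constant 2-bounded function $f$ with at most $m$ non-zero Fourier coefficients, and evaluations of a copy of $f$ with permuted variables. Output: the Fourier coefficients of the copy.

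**Theorem 3** *All the assertions of Theorem 1 hold for Problem 3.*

Theorem 3 implies Theorem 1. Both set functions of a graph are 2-bounded and have at most $3m+1$ non-zero coefficients. A cut value is one cross-additive query, and a cross-additive query is determined by three cut values.

The lower bounds are counting arguments. The difficulty lies in the upper bounds, since $\kappa$ counts all possible answers, including extremely unlikely ones. The closest earlier work on this issue concerns linear forms. Improving on Nederlof et al. (2021), Jain et al. (2021) showed that if a random subset sum of $m$ numbers has an atom of mass $e^{-\delta m}$, then there are at most $e^{O(\sqrt\delta m)}$ subset sums. In our coin weighing argument, their result would give $\kappa^2$ in place of $\kappa$.

Inverse Littlewood–Offord theorems for linear forms (Tao and Vu, 2009; Nguyen and Vu, 2011) and quadratic forms (Nguyen, 2012; Costello, 2013) treat polynomially large probabilities. We need much smaller probabilities, and can lose only a constant factor in the exponent.

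Our algorithms decode by exhaustive search, and we make no claim of polynomial running time. We also leave open whether the term $m^\varepsilon\log n$ can be removed.

Section 2 contains notation and the lower bounds. Sections 3 and 4 prove the upper bounds of Theorems 2 and 3.

## 2. Preliminaries

### 2.1. Counting Integer Combinations

The interval $[-R,R]$ always consists of integers. For a real vector $w$ indexed by $I$, let $w_S$ be its restriction to $S\subseteq I$, and put
$$N_R(w)=\big|\{\langle x,w\rangle:x\in[-R,R]^I\}\big|,\qquad \rho(w)=\max_z\Pr_{x\in\{0,1\}^I}[\langle x,w\rangle=z].$$
The quantity $N_R(w_S)$ is non-decreasing in $R$ and $S$. For all real $a,b$,
$$N_R(aw+bw')\le N_R(w)N_R(w'),\qquad N_R(w_{S\cup T})\le N_R(w_S)N_R(w_T).\tag{1}$$

If a uniform point of $[-R,R]^I$ is shifted by an integer vector $y$, it leaves the box with probability at most $\|y\|_1/(2R+1)$. The same bound holds for the total variation distance between the point and its shift.

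### 2.2. Worst-Case Upper Bound and Counting Lower Bound

**Proposition 4 (Choi, 2013, Theorem 3)** *A randomized adaptive algorithm finds any 2-bounded function of $n$ variables with at most $m$ non-zero real Fourier coefficients, with probability $1-o(1)$, using $O\big(\frac{m\log n}{\log m}\big)$ evaluations.*

We use this only with $m^3$ variables, where the cost is $O(m)$.

**Lemma 5** *With evaluations of $f$ as queries, $Q\ge\kappa\log(n/|V|)-1$.*

**Proof** Let $U$ attain $\kappa$, and put $u=|U|$. Fix the positions of $V\setminus U$. Place $U$, in order, on a uniformly random $u$-subset of the remaining positions. This gives
$$\binom{n-|V|+u}{u}\ge(n/|V|)^u$$
distinct functions. Each query has at most $N_f(U)$ answers on this family. Hence $q$ queries succeed with probability at most $N_f(U)^q(|V|/n)^u$. Since $N_f(U)\ge2$, the bound follows. ■

A list of $s$ non-zero reals has at least $s+1$ subset sums, so for coins $\kappa\le m/\log(m+1)$. In Problem 3 we have $|V|\le2m$. Regarding $f$ as a function of $m^3$ variables and comparing Lemma 5 with Proposition 4 gives $\kappa\log(2m)=O(m)$. The lower bounds in Theorems 1–3 now follow from Lemma 5.

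## 3. Coin Weighing Algorithm

### 3.1. Algorithm Overview and Main Ideas

Let $w$ be the vector of counterfeit weights. The cost of random weighings is controlled by
$$\lambda=\max_{S\ne\emptyset}\frac{|S|}{\log(1/\rho(w_S))}\ge1.$$
To compare $\lambda$ with $\kappa$, we pass to a set in which no single coin contributes much to the spread of the random sum. For such a set, even the unlikely sums are few.

**Lemma 6** *Let $w$ have non-zero entries. There is a non-decreasing set function $H$, with $H(\emptyset)=0$ and $0<H(S)\le\ln(1/\rho(w_S))$ for $S\ne\emptyset$, that has the following property. If $0<\eta\le3^{-7}$ and*
$$H(S)-H(S\setminus\{i\})\le\eta/4\quad\text{for all }i\in S,$$
*then for all positive integers $R$ and $J$,*
$$\ln N_R(w_S)\le\left(1+\frac{J}{(1-24\eta)(\log_3(1/\eta)-6)}\right)H(S)+\frac{4R^2|S|}{3^J}.$$

**Proof** See Appendix A. ■

### 3.2. Algorithm Description

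**procedure** FIND-COINS

1. Weigh independent uniformly random sets, one after another.
2. For each $j\ge1$, let $z_j\in\mathbb R^n$ be a sparsest vector consistent with the first $j$ answers.
3. Return the first $z_j$ that also predicts the next $\lceil\log(12j^2)\rceil$ answers.

### 3.3. Analysis

**Lemma 7** *For every $\varepsilon>0$, we have $\lambda\le(2+\varepsilon)\kappa+O_\varepsilon(1)$.*

**Proof** Let $S$ attain $K=\max_{S\ne\emptyset}|S|/H(S)$. Since $\lambda\le K\ln2$, we may assume that $K$ is large. Maximality gives $H(S\setminus\{i\})\ge(|S|-1)/K$, so Lemma 6 applies with $\eta=4/K$. Taking $R=1$ and $J=\lceil\log_3(K\ln K)\rceil$ gives
$$\ln N_f(S)\le\ln N_1(w_S)\le(2+o(1))H(S)\qquad(K\to\infty).$$
Thus $K\ln2\le(2+o(1))\kappa$. ■

**Proof of Theorem 2** A fixed wrong vector predicts a fresh answer with probability at most $1/2$. The probability of ever accepting one is therefore at most $\sum_j1/(12j^2)<0.14$.

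Let $q=m+\lceil\lambda\log(12mn)\rceil$, and let $M$ be the $0/1$ matrix of the first $q$ weighings. We use an observation of Odlyzko (1988). A random vector in $\mathbb R^q$ whose coordinates are independent, with atoms of mass at most $\rho$, lies in a fixed $d$-dimensional subspace with probability at most $\rho^{q-d}$. Indeed, on that subspace some $d$ coordinates determine the others.

Suppose that $z_q$ is wrong. Let $S$ be the set of counterfeits outside its support, and $T$ the set of authentic coins inside its support. Since $z_q$ is sparsest, $|T|\le|S|$.

If $S=\emptyset$, the $m$ counterfeit columns of $M$ are linearly dependent. This has probability at most $2^{m-q}\le1/12$.

Otherwise $M_Sw_S$ lies in the span of the at most $m$ columns indexed by $(V\setminus S)\cup T$. For fixed $S$ and $T$, these columns are independent of $M_S$. A union bound over $S$ and $T$ gives probability at most
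$$\sum_{s\ge1}(mn)^s\,2^{-s(q-m)/\lambda}\le1/11.$$

The three failure probabilities sum to less than $1/3$. Outside these events, the algorithm stops correctly after at most $q+O(\log q)$ weighings. Lemma 7 and $\kappa\log m\le m$ give the stated bound. ■

## 4. Graph Finding Algorithm

We now prove the upper bound of Theorem 3. Constants in this section and in Appendix B may depend on $\varepsilon$. Since $m$ is only an upper bound, we may assume that it is sufficiently large.

Add a vertex $0$ with $x_0=1$, and write
$$f(x)=\widehat f(\emptyset)+\sum_{0\le i<j\le n}A_{ij}x_ix_j,$$
where $A$ is symmetric with zero diagonal. For disjoint $S,T\subseteq\{0,\dots,n\}$, put $A(S,T)=\sum_{i\in S,\,j\in T}A_{ij}$. The weight of a cut is $(f(\mathbf1)-f(x))/2$, where $x$ is negative on the side not containing $0$. So once $f(\mathbf1)$ is known, three evaluations determine $A(S,T)$.

All non-zero entries of $A$ lie in $W\times W$, where $W=V\cup\{0\}$. Set
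$$v=2m+1,\qquad k=\lceil v^{\varepsilon/5}\rceil,\qquad R_0=v^{726}.$$
Then $|W|\le v$ and $k^4\le v^\varepsilon$.

### 4.1. Algorithm Overview and Main Ideas

After hashing the variables into $m^3$ buckets, Proposition 4 finds $f$ up to a relabeling with $O(m)$ queries. It remains to locate each relevant variable within its bucket. If we assign values $y$ to some of the buckets, the other relevant variables behave as coins with weights $(Ay)_i$. We choose $y$ at random.

We must show that these random coin weights are nearly as informative as the best possible queries. The starting point is a counting analogue of the fact that a matrix pencil can lose much rank at only a few points.

**Lemma 8** *For real vectors $w,w'$ and positive integers $R,\ell,\mu$ with $\mu\ge\max(\ell,2)$,*
$$N_R(w+\mu w')^\ell\le\prod_{a=0}^{\ell}N_{R\mu^\ell}(w+aw').$$

**Proof** Choose one coefficient vector for each value counted by $N_R(w+\mu w')$. To an $\ell$-tuple $(c_0,\dots,c_{\ell-1})$ of chosen vectors, associate the polynomial
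$$P(z)=\Big\langle\sum_{j<\ell}(z-\mu)^jc_j,\ w+zw'\Big\rangle.$$
For $j<\ell$, the coefficient of $(z-\mu)^j$ is $\langle c_j,w+\mu w'\rangle+\langle c_{j-1},w'\rangle$, where $c_{-1}=0$. Hence $P$ determines $c_0,c_1,\dots$ successively.

Since $\deg P\le\ell$, the polynomial is in turn determined by $P(0),\dots,P(\ell)$. Each $P(a)$ is an integer combination of the entries of $w+aw'$, with coefficients of absolute value at most $R\sum_{j<\ell}\mu^j\le R\mu^\ell$. ■

Expanding an integer vector in binary and applying (1) would lose a factor proportional to the number of digits. Lemma 8 roughly halves the number of digits while losing only a factor $1+1/\ell$. These losses can be made to have a bounded product.

**Lemma 9** *Let $M$ be a real matrix, $\sigma\ge2$ an integer, and $\xi$ a uniformly random sign vector. Every integer vector $y$ with $\|y\|_1\le\sigma$ satisfies*
$$\log N_\sigma(My)\le2160\;\mathbb E\log N_{\sigma^{121}}(M\xi).$$

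**Proof** Let $\Phi(s,R)$ be the supremum of $\mathbb E\log N_R(MY)$ over random vectors $Y$ whose coordinates are independent, symmetric integers of absolute value less than $s$.

Suppose that $|Y_j|<\mu^2$ for all $j$. Write $|Y_j|$ in base $\mu$ and give both digits the sign of $Y_j$. This gives $Y=Y'+\mu Y''$. For $0\le a\le\ell$, the coordinates of $Y'+aY''$ are independent, symmetric, and of absolute value less than $(\ell+1)\mu$. By Lemma 8,
$$\Phi(\mu^2,R)\le(1+1/\ell)\,\Phi\big((\ell+1)\mu,\ R\mu^\ell\big).\tag{2}$$

Put $I=\lceil\log\log\sigma\rceil$, $\mu_i=2^{2^i+2i+4}$ and $\ell_i=\min(i,I+1-i)^2$. Then $\mu_I^2>\sigma$, and $(\ell_i+1)\mu_i\le4^i\mu_i=\mu_{i-1}^2$ for $1\le i\le I$. Moreover,
$$\prod_{i=1}^I(1+1/\ell_i)\le e^{\pi^2/3}<27,\qquad \sum_{i=1}^I\ell_i\log\mu_i\le5\sum_{i=1}^I2^i(I+1-i)^2\le60\cdot2^I\le120\log\sigma.$$
Applying (2) for $i=I,\dots,1$ yields $\Phi(\sigma+1,\sigma)\le27\,\Phi(2^{10},\sigma^{121})$.

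A vector admissible for $s=2^{10}$ is a linear combination of its ten signed binary digit vectors. Each digit vector has independent symmetric coordinates in $\{0,\pm1\}$. It is therefore the average of two uniform sign vectors, obtained by filling its zeros with fresh signs and with their negatives. By (1),
$$\Phi(2^{10},\sigma^{121})\le20\,\mathbb E\log N_{\sigma^{121}}(M\xi).$$

Finally, let $Y$ be uniform in the box of radius $\sigma$. With probability at least $1/2$, the point $Y+y$ is also in the box. Apply (1) to $y=(Y+y)-Y$ and integrate over this event. We get $\frac12\log N_\sigma(My)\le2\,\Phi(\sigma+1,\sigma)$, and $4\cdot27\cdot20=2160$. ■

Two obstacles remain. A few exceptional coordinates, which depend on $y$, can make $N_R(Ay)$ large. Also, a query reveals $(Ay)_i$ only where $y_i=0$. The following inverse theorem handles both.

For a vector $w$, define
$$\Psi(w)=\mathbb E_C\log N_{R_0}(w_C),$$
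where $C$ contains each coordinate independently with probability $2/k$. For $U\subseteq V$ and $L\subseteq W$, define
$$g_U(L)=\mathbb E_\xi\,\Psi\big((A\xi)_{U\cap L}\big),$$
where $\xi$ is zero on $L$ and has independent uniform signs on $W\setminus L$.

**Lemma 10** *Let $h\ge1$, and suppose that $g_U(L)\le h$ for at least $9/10$ of the sets $L\subseteq W$. Then there is $U'\subseteq U$ with*
$$|U\setminus U'|=O(k^4h)\qquad\text{and}\qquad\log N_f(U')=O(h).$$

**Proof** See Appendix B. ■

### 4.2. Algorithm Description

**procedure** FIND-FUNCTION

1. Put the $n$ variables independently and uniformly into $m^3$ buckets. Use Proposition 4 to learn the function obtained by identifying the variables in each bucket.
2. Index the relevant buckets by $V$, and let $\{0\}$ be the bucket of $0$. Compute the matrix $A$ on $W$ and the parameter $\kappa$ from the learned function. Put $K=\kappa+v^\varepsilon$.
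3. Perform $q=\lceil c(v+K\log n)\rceil$ independent rounds, where $c$ is a large constant. In each round:
   - Choose a uniform $L\subseteq W$, and uniform signs $\xi$ on $W\setminus L$.
   - Let $T_+$ and $T_-$ be the unions of the buckets with sign $+1$ and $-1$.
   - Choose a uniform subset $S$ of the union of the buckets indexed by $V\cap L$.
   - Obtain $A(S,T_+)-A(S,T_-)$ with six evaluations.
4. Find a choice of one variable $\phi(i)$ from each bucket $i\in V$ such that the answer of every round equals $\sum_{i\in V\cap L}\mathbf1[\phi(i)\in S]\,(A\xi)_i$. Return the learned function on these variables.

### 4.3. Analysis

**Lemma 11** *Every real vector $w$ with at most $v$ entries satisfies $\Psi(w)=O(\log(1/\rho(w)))$.*

**Proof** Discard the zero entries. If none remain, both sides vanish. Otherwise $b=\log(1/\rho(w))\ge1$.

Take $H$ from Lemma 6 and put $\eta=k^{-1/2}$. Repeatedly delete a coordinate whose deletion lowers $H$ by more than $\eta/4$. At most $4b/\eta$ coordinates are deleted. For the remaining set $S$, Lemma 6 with $J=\lceil\log_3(4R_0^2v)\rceil$ gives $\log N_{R_0}(w_S)=O(b)$. By (1), the deleted coordinates contribute at most
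$$\frac2k\cdot\frac{4b}{\eta}\cdot\log(2R_0+1)=O(b)$$
to $\Psi(w)$. ■

**Lemma 12** *There is a constant $c_1>0$ such that, for every non-empty $U\subseteq V$,*
$$\Pr_{L,\xi}\Big[\rho\big((A\xi)_{U\cap L}\big)\le2^{-c_1|U|/K}\Big]\ge\frac1{400}.$$

**Proof** Put $h=c_2|U|/K$ for a small constant $c_2>0$.

Suppose first that $h<1$. Choose $i\in U$ and $j\in W$ with $A_{ij}\ne0$. With probability at least $1/8$, we have $i\in L$, $j\notin L$ and $(A\xi)_i\ne0$. In that case $\rho\le1/2\le2^{-h}$.

Now let $h\ge1$. For small $c_2$, the conclusion of Lemma 10 would give $|U'|\ge|U|/2$ and $\log N_f(U')<|U|/(2\kappa)$. This contradicts the definition of $\kappa$. Hence $g_U(L)>h$ with probability at least $1/10$.

Fix such an $L$ and write $F(\xi)=\Psi((A\xi)_{U\cap L})$. We bound the second moment of $F$ by an argument in the style of Latała and Oleszkiewicz (1994). Color the coordinates independently and uniformly with three colors, and let $\xi^{(a)}$ be $\xi$ with color $a$ negated. Then $\xi=\xi^{(1)}+\xi^{(2)}+\xi^{(3)}$. So (1) gives $0\le F\le3\mathcal TF$, where $\mathcal T$ averages over independent sign changes of probability $1/3$.

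The operator $\mathcal T$ multiplies Fourier level $j$ by $3^{-j}$. Since $F$ is even, its first level vanishes. Therefore
$$\mathbb EF^2\le9(\mathbb EF)^2+\tfrac19\operatorname{Var}F,$$
which gives $\mathbb EF^2\le10(\mathbb EF)^2$. By the Paley–Zygmund inequality, $F\ge h/2$ with probability at least $1/40$. Lemma 11 completes the proof. ■

**Proof of Theorem 3**

*Error bound.* The relevant variables fall into distinct buckets with probability at least $1-2/m$. Steps 1 and 2 are therefore correct with probability $1-o(1)$, and we condition on this.

By Lemma 12 and the Chernoff bound, except with probability $2^ve^{-q/3200}$, every non-empty $U\subseteq V$ satisfies the event of that lemma in at least $q/800$ rounds. Fix choices of $L$ and $\xi$ in all rounds for which this holds.

Consider a choice $\phi$ that is wrong exactly on $U$. Condition on whether each wrongly chosen variable belongs to $S$. The true variables in $U\cap L$ still belong to $S$ independently. Hence $\phi$ passes a round with probability at most $\rho((A\xi)_{U\cap L})$. There are at most $n^{2s}$ choices with $|U|=s$, so some wrong choice survives with probability at most
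$$\sum_{s\ge1}n^{2s}\,2^{-c_1qs/(800K)}.$$
For large $c$, the total error is less than $1/3$.

*Query complexity.* When Steps 1 and 2 are correct, the algorithm uses $O(m)+6q=O(m+(\kappa+m^\varepsilon)\log n)$ evaluations. ■

### 4.4. Two Examples

Let $\alpha_1,\dots,\alpha_d$ be algebraically independent reals.

*The term $m$ is necessary.* Take $m=d^2$ coins with weights $\alpha_j+i$, for $i,j\in[d]$. Any $s$ of them involve at least $s/d$ different $\alpha_j$, so $\kappa\le\sqrt m$. Even if $j$ is revealed for every counterfeit, $(d!)^d$ arrangements remain, and a weighing has at most $d^3+1$ answers on them. Thus $Q=\Omega(m)$, although $\kappa\log n=o(m)$ for $n$ polynomial in $m$. The same argument applies to a matching with these edge weights.

*The two types of query differ.* Let the non-isolated vertices be the pairs $e=\{s,t\}\subseteq[d]$, and put $a_e=1+\alpha_s+\alpha_t$. Join distinct $e,e'$ by an edge of weight $a_ea_{e'}$, so that $m=\Theta(d^4)$. View a vertex set $S$ as a graph on $[d]$ with degrees $d_s$.

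A cut value is determined by $\sum_{e\in S}a_e$, and hence by the degrees. There are at most $d^d$ cut values, so $\kappa=\Omega(m^{1/4}/\log m)$ for cross-additive queries.

Twice an additive answer equals $(\sum_{e\in S}a_e)^2-\sum_{e\in S}a_e^2$. Its coefficients at $1$, $\alpha_s$ and $\alpha_s\alpha_t$ are
$$|S|(|S|-1),\qquad2(|S|-1)d_s,\qquad2\big(d_sd_t-\mathbf1[\{s,t\}\in S]\big).$$
These determine $S$ whenever $|S|\ge2$. Hence $N_f(U)\ge\max(2,2^{|U|-1})$, and $\kappa\le2$ for additive queries.

For $n=2^m$, this graph can be found with $O(m^{1+\varepsilon})$ additive queries, but it requires $\Omega(m^{5/4}/\log m)$ cross-additive queries.

## Appendix A. Proof of Lemma 6

Let $\Gamma$ be the additive group generated by the $w_i$. It is free abelian of finite rank, so the homomorphisms $\theta:\Gamma\to\mathbb R/2\pi\mathbb Z$ form a torus. Integrals are taken with respect to its uniform probability measure.

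For a non-negative vector $\mathbf t$, let $p_{\mathbf t}$ be the law of $\sum_i(X_i-X_i')w_i$, where all the $X_i,X_i'$ are independent Poisson variables with respective means $t_i/2$. Its characteristic function is
$$\varphi_{\mathbf t}(\theta)=\exp\Big(-\sum_it_i\big(1-\cos\theta(w_i)\big)\Big).$$
Define
$$r_{\mathbf t}(g)=\frac{p_{\mathbf t}(g)}{p_{\mathbf t}(0)},\qquad\Lambda(\mathbf t)=-\ln p_{\mathbf t}(0),\qquad\gamma_i(\mathbf t)=\frac{\partial\Lambda}{\partial t_i}=1-r_{\mathbf t}(w_i).$$
The ratio $r_{\mathbf t}(g)$ is the mean of $\cos\theta(g)$ under the density proportional to $\varphi_{\mathbf t}$. In particular, $0<\gamma_i\le1$.

Set $H(S)=\Lambda(\frac14\mathbf1_S)$. This function is strictly increasing and vanishes at $\emptyset$. Since $|\cos(a/2)|\le e^{-(1-\cos a)/4}$, Fourier inversion gives $\rho(w_S)\le e^{-H(S)}$.

**A correlation inequality.** For fixed $\mathbf t$ and all $x,g\in\Gamma$,
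$$p(x+g)\,p(x-g)\ge p(x)^2r(g)^2.\tag{3}$$
This is the inequality of Regev and Stephens-Davidowitz (2017), transferred to random walks by Price (2016). We include a proof using the duplication of variables of Ginibre (1970).

Write $p(x)p(g)$ as an integral over $(\theta,\theta')$, and make the measure-preserving substitution $(\theta,\theta')=(\alpha+\beta,\alpha-\beta)$. This gives $p(x)p(g)=B(x+g,x-g)$, where
$$B(a,b)=e^{-2\sum_it_i}\iint\cos\alpha(a)\cos\beta(b)\exp\Big(2\sum_it_i\cos\alpha(w_i)\cos\beta(w_i)\Big)\,d\alpha\,d\beta.$$
Expanding the exponential shows that $B$ is a positive semidefinite kernel. Also $B(a,a)=p(a)p(0)$. The Cauchy–Schwarz inequality now gives (3).

By the arithmetic–geometric mean inequality, (3) implies
$$\tfrac12\big(p(x+g)+p(x-g)\big)\ge r(g)\,p(x).\tag{4}$$
Hence $\partial r(g)/\partial t_j=\frac12\big(r(g+w_j)+r(g-w_j)\big)-r(g)r(w_j)\ge0$. So every $\gamma_i$ is non-increasing in every $t_j$.

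Next, $p_{\mathbf s+\mathbf t}(g+g')$ equals both $\sum_xp_{\mathbf s}(x+g)p_{\mathbf t}(x-g')$ and $\sum_xp_{\mathbf s}(x-g)p_{\mathbf t}(x+g')$. Average the two sums, take geometric means term by term, and apply (3). This gives
$$r_{\mathbf s+\mathbf t}(g+g')\ge r_{\mathbf s}(g)\,r_{\mathbf t}(g').\tag{5}$$

**Counting combinations.** Consider the walk with the single generator $w_i$ and time $\tau>0$, and write $a_j=r(jw_i)$. The Poisson formula gives $1-a_2=2a_1/\tau$. A difference of independent Poisson variables is log-concave, so $a_2\le a_1^2$. Hence $a_1^{-1}-a_1\le2/\tau$, which implies $a_1\ge e^{-1/\tau}$. Induction using (3) gives $a_j\ge a_1^{j^2}$.

By (5), each value counted by $N_R(w_S)$ has probability at least $p(0)\exp(-R^2|S|/\tau)$ under $p=p_{\tau\mathbf1_S}$. Therefore
$$\ln N_R(w_S)\le\Lambda(\tau\mathbf1_S)+R^2|S|/\tau.\tag{6}$$

**Tripling the time.** Fix $i$, and put $\gamma=\gamma_i(\mathbf t)$ and $\psi(\theta)=1-\cos\theta(w_i)$. By (4), the function $(\gamma-\psi)\varphi_{\mathbf t}$ has non-negative Fourier coefficients. So does its cube, whose integral is therefore non-negative.

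With expectations taken under the density proportional to $\varphi_{3\mathbf t}$, this says $\mathbb E(\psi-\gamma)^3\le0$. Since $\psi\ge0$, we get $\mathbb E(\psi-\gamma)_+^3\le\gamma^3$. Thus $\|\psi\|_3\le2\gamma$ and $\mathbb E\psi^2\le4\gamma^2$.

By (5), $r_{3\mathbf t}(3w_i)\ge(1-\gamma)^3\ge1-3\gamma$. The triple-angle formula then gives
$$3\gamma\ge\mathbb E\big(9\psi-12\psi^2+4\psi^3\big)\ge9\gamma_i(3\mathbf t)-48\gamma^2.$$
So $\gamma_i(3\mathbf t)\le\frac\gamma3(1+16\gamma)$, and consequently
$$\frac1{\gamma_i(3\mathbf t)}-24\ge3\left(\frac1{\gamma_i(\mathbf t)}-24\right).\tag{7}$$

**Comparing scales.** Let $S$ satisfy the hypothesis of the lemma, and abbreviate $\gamma_i(s\mathbf1_S)$ to $\gamma_i(s)$. For $i\in S$ and $s\ge1/4$, monotonicity gives
$$\gamma_i(s)\le4\big(H(S)-H(S\setminus\{i\})\big)\le\eta.$$
Iterating (7) upward and downward gives, for $j\ge0$,
$$3^j\gamma_i(3^js)\le\frac{\gamma_i(s)}{1-24\eta},\qquad3^{-j}\gamma_i(3^{-j}s)\ge\frac{\gamma_i(s)}{1+24\cdot3^j\eta}.$$

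For $j\in\mathbb Z$, put
$$\Delta_j=\Lambda\big(\tfrac{3^{j+1}}4\mathbf1_S\big)-\Lambda\big(\tfrac{3^j}4\mathbf1_S\big)=\int_{1/4}^{3/4}\sum_{i\in S}3^j\gamma_i(3^js)\,ds.$$
The upward bound gives
$$\Lambda\big(\tfrac{3^J}4\mathbf1_S\big)\le H(S)+\frac{J\Delta_0}{1-24\eta}.$$
With $j_0=\lfloor\log_3(1/(24\eta))\rfloor$, the downward bound gives
$$H(S)\ge\sum_{j=1}^{j_0}\Delta_{-j}\ge\Delta_0\sum_{j=1}^{j_0}(1-24\cdot3^j\eta)\ge\Delta_0\big(j_0-\tfrac32\big)\ge\Delta_0\big(\log_3(1/\eta)-6\big).$$
Combining these two estimates with (6) at $\tau=3^J/4$ proves the lemma. ■

## Appendix B. Proof of Lemma 10

Assume the hypothesis of Lemma 10 throughout. Put $R=v^3$ and $t=\lceil6/\varepsilon\rceil$. Then $t=O(1)$ and, since $v$ is large, $(k/10)^t>v$.

We first treat each vector $y$ separately, with an exceptional set that depends on $y$.

**Lemma 13** *Let $Z\subseteq U$, and let $y\in[-v^5,v^5]^W$ vanish on $Z$. There is $D\subseteq Z$ with $|D|=O(kh)$ and $\log N_R((Ay)_{Z\setminus D})=O(h)$.*

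**Proof** We find a set $C$ that contains at most a $10/k$ fraction of the support of $y$, such that the conclusion holds for $y'=y\mathbf1_{W\setminus C}$. This suffices. Repeating the argument with $y\mathbf1_C$ exhausts the support in $t$ steps, and we can then take the union of the exceptional sets and apply (1).

Place each element of $W$ independently in both of two sets $L_1,L_2$ with probability $1/k$, in neither with probability $1/k$, and otherwise in one of them chosen uniformly. Put $C=L_1\cap L_2$. Each $L_a$ is uniform. Given $L_a$, the set $C$ contains each of its elements independently with probability $2/k$.

For $X\subseteq W$, let $G(X)$ be the mean of $\log N_{R_0}((A\xi)_{U\cap C})$ over vectors $\xi$ that are zero on $X$ and have uniform signs elsewhere. Then
$$\mathbb E\,[\,G(L_a)\mid L_a\,]=g_U(L_a).$$
By the hypothesis and Markov's inequality, $\Pr[G(L_a)>10h]\le1/5$.

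A uniform sign vector on $W\setminus C$ is the sum of one on $W\setminus L_1$ and one on $L_1\setminus L_2$. The latter is the average of two uniform sign vectors on $W\setminus L_2$. So (1) gives $G(C)\le G(L_1)+2G(L_2)$, and $G(C)\le30h$ with probability at least $3/5$.

On that event, apply Lemma 9 with $\sigma=v^6$ to the submatrix of $A$ with rows $U\cap C$ and columns $W\setminus C$. Since $\sigma^{121}=R_0$, we obtain
$$\log N_{v^6}\big((Ay')_{U\cap C}\big)\le h_1,\qquad\text{where }h_1=\lceil64800h\rceil.\tag{8}$$

We extend this bound from $C$ to most of $Z$ by the sampling argument of Karger et al. (1995). Since $y$ vanishes on $Z$, the vector $w=Ay'$ depends only on $C\setminus Z$. Condition on that set and scan $Z$ in order. Call $i$ *new* if $w_i$ is not a $\{0,\pm1\}$-combination of the entries kept so far. Keep $i$ if it is new and belongs to $C$. Let $D$ be the set of new indices.

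Each new index is kept with conditional probability $1/k$. By Markov's inequality for the waiting time, with probability at least $9/10$ either more than $h_1$ indices are kept or $|D|\le10k(h_1+1)$. The required bound on the part of the support of $y$ inside $C$ also holds with probability at least $9/10$. Fix an outcome in which these two events and (8) all hold.

The kept entries have distinct subset sums, so by (8) there are at most $h_1$ of them. Hence $|D|=O(kh)$. Every entry in $Z\setminus D$ is a $\{0,\pm1\}$-combination of kept entries. Therefore
$$N_R(w_{Z\setminus D})\le N_{vR}(w_{U\cap C})\le2^{h_1}.\qquad\blacksquare$$

Next we find one exceptional set for all vectors that vanish on a prescribed set. The random shifts here and at the end of the proof follow the self-correction idea of Blum et al. (1993).

**Lemma 14** *Let $Z_1,\dots,Z_s$ be disjoint non-empty subsets of $U$. There is a set $E$ of size $O(k^3h)$ such that*
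$$\log N_R\big((Ay)_{Z_a\setminus E}\big)\le h_2$$
*for every $a$ and every $y\in[-R,R]^W$ vanishing on $Z_a$. Here $h_2=O(h)$ is positive and does not depend on the family.*

**Proof** First consider a single set $Z\subseteq U$. Let $\mathcal B$ consist of the vectors in $[-v^5,v^5]^W$ that vanish on $Z$. For each $Y\in\mathcal B$, fix a set $D(Y)$ from Lemma 13. For uniform $Y\in\mathcal B$, put
$$E(Z)=\{i\in Z:\Pr[i\in D(Y)]>1/k\}.$$
Then $|E(Z)|=O(k^2h)$.

Fix $y\in[-R,R]^W$ vanishing on $Z$. Say that $Y$ *covers* $i\in Z$ if $Y+y\in\mathcal B$ and $i\notin D(Y)\cup D(Y+y)$. We have $\Pr[Y+y\notin\mathcal B]\le1/v\le1/k$, so each $i\in Z\setminus E(Z)$ is covered with probability at least $1-3/k$. Since $v(3/k)^t<1$, some $t$ choices of $Y$ cover all these indices. On the indices covered by one choice, apply (1) to $Ay=A(Y+y)-AY$. This gives
$$\log N_R\big((Ay)_{Z\setminus E(Z)}\big)=O(h).\tag{9}$$

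For the family, note that $s\le v<k^t$, and label the $Z_a$ by distinct words in $[k]^t$. Let $Z^{j,b}$ be the union of those whose $j$th letter is $b$. Put $E=\bigcup_{j,b}E(Z^{j,b})$, which has size $O(k^3h)$.

A set $Z_a$ with label $b_1\cdots b_t$ equals $\bigcap_jZ^{j,b_j}$. Hence any $y$ vanishing on $Z_a$ splits into $t$ vectors with disjoint supports, the $j$th of which vanishes on $Z^{j,b_j}$. Apply (9) to each of them and combine the bounds by (1). ■

We can now remove the dependence on the zero set as well.

**Lemma 15** *There is $U'\subseteq U$ with $|U\setminus U'|=O(k^4h)$ such that, with $h_3=th_2$,*
$$\log N_R\big((Ay)_Z\big)\le h_3$$
*whenever $Z\subseteq U'$ and $y\in[-R,R]^W$ vanishes on $Z$.*

**Proof** Call a non-empty $Z\subseteq U$ *bad* if some $y\in[-R,R]^W$ vanishing on $Z$ satisfies
$$\log N_R\big((Ay)_{Z\setminus Z'}\big)>h_2\quad\text{for every }Z'\subseteq Z\text{ with }|Z'|\le|Z|/k.$$
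Take a maximal family of disjoint bad sets, and let $E$ be given by Lemma 14. More than a $1/k$ fraction of each member lies in $E$. Their union therefore has size at most $k|E|=O(k^4h)$. Let $U'$ be the rest of $U$.

By maximality, $U'$ contains no bad set. Given $Z$ and $y$ as in the statement, we can therefore split off all but a $1/k$ fraction of $Z$ as a set on which $\log N_R\le h_2$. After $t$ repetitions nothing remains, and (1) gives the bound. ■

**Proof of Lemma 10** Take $U'$ from Lemma 15. Fix the variables outside $U'$. Let $y$ record their signs on $W\setminus U'$, including $y_0=1$, and let $y$ be zero on $U'$. If $S\subseteq U'$ is the set of negative variables and $T=U'\setminus S$, then the value of $f$ is
$$\text{constant}-2\sum_{i\in S}(Ay)_i-2A(S,T).$$
By Lemma 15, the sum takes at most $2^{h_3}$ values. It remains to count the values of $A(S,T)$.

*Reduction to one bipartition.* Choose a maximal $S'\subseteq S$ on which the entries of $A\mathbf1_T$ have distinct subset sums. Lemma 15 gives $|S'|\le h_3$. By maximality, every entry indexed by $S$ is a $\{0,\pm1\}$-combination of those indexed by $S'$. Thus $A(S,T)=x^\top A\mathbf1_T$ for some $x\in[-v,v]^{S'}$.

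Repeating the argument with $(Ax)_T$ gives
$$A(S,T)=x^\top Ax',\qquad x'\in[-v,v]^{T'},\quad T'\subseteq T,\quad|T'|\le h_3.$$
For $L\subseteq U'$, let
$$\mathcal R_L=\{x^\top Ax':x\in[-v,v]^L,\ x'\in[-v,v]^{U'\setminus L}\}.$$
A uniform $L$ contains $S'$ and avoids $T'$ with probability at least $2^{-2h_3}$. So each value of $A(S,T)$ belongs to $\mathcal R_L$ with at least this probability. The number of values is therefore at most $2^{2h_3}\max_L|\mathcal R_L|$.

*Counting for one bipartition.* Fix $L$. Let $X\in[-R,R]^L$ and $X'\in[-R,R]^{U'\setminus L}$ be independent and uniform, and put $\zeta=X^\top AX'$. Write $\mathbb H$ for Shannon entropy and $\mathbb I$ for mutual information. Lemma 15 and the symmetry of $A$ show that $\mathbb H(\zeta\mid X)$ and $\mathbb H(\zeta\mid X')$ are both at most $h_3$. Independence gives
$$\mathbb I(\zeta;X)\le\mathbb I(\zeta;X\mid X')\le h_3,$$
so $\mathbb H(\zeta)\le2h_3$.

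Let $P$ be the set of values that $\zeta$ takes with probability at least $2^{-20h_3}$. Then $|P|\le2^{20h_3}$, and Markov's inequality gives $\Pr[\zeta\notin P]\le1/10$. For $x,x'$ as in the definition of $\mathcal R_L$,
$$x^\top Ax'=(X+x)^\top A(X'+x')-(X+x)^\top AX'-X^\top A(X'+x')+X^\top AX'.$$
Each of the four bilinear values on the right is within total variation distance $v^2/(2R+1)\le1/v$ of $\zeta$. With positive probability, all four lie in $P$. Hence $\mathcal R_L\subseteq P-P-P+P$, and $|\mathcal R_L|\le2^{80h_3}$.

Altogether, $\log N_f(U')\le83h_3=O(h)$. ■
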